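# Sharp Limits of Continuous-Time Mirror Descent for Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Rebeschini proved that continuous-time mirror descent with the hypentropy mirror map, started from one coordinate, recovers $k$-sparse signals in $\mathbb R^n$ from $O(k^2\log^2 n)$ phaseless Gaussian measurements. We study how far this can be improved when $\log^2n\le k=n^{o(1)}$. With $(2-\varepsilon)k^2\log n$ measurements, the flow finds no support coordinate of a flat signal within time $n^{\gamma(\varepsilon)}$, whatever the mirror map parameter $\beta$ and whatever score selects the starting coordinate. With $(2+\varepsilon)k^2\log n$ measurements and a suitable score, it recovers the signal. Order $k^2\log n$ remains necessary if a support coordinate is revealed. These lower bounds are unconditional and rest on simulating the flow by a short communication protocol. We also find the exact boundary for recovery along a sparse trajectory from a support coordinate: it is $\frac{b^2}{3(b-1)}k^2\log n$ measurements for $\beta=n^{-b}$ with $1<b\le2$, and $\frac43k^2\log n$ for all smaller $\beta$.

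## 1 Introduction

A suitable mirror map can make an unregularized first-order method prefer sparse solutions. For linear models, this preference can be read off a convex program solved by the limit of the algorithm [WGL20]. In non-convex problems the outcome depends on the whole trajectory, and it is harder to tell when the preference is strong enough.

Sparse phase retrieval asks for a $k$-sparse vector $x^\star\in\mathbb R^n$ given $m$ squared linear measurements. Wu and Rebeschini [WR20b] applied hypentropy mirror descent to this problem, for unit signals with non-zero entries of size at least $c/\sqrt k$. They assume $m\gtrsim\max\{k^2\log^2n,\log^5n\}$ and $\beta\lesssim n^{-4}$. They show that off-support coordinates stay small, and that linear convergence begins after a warm-up of length $O(kL\log(kL))$, where $L=\log(1/\beta)$. The sequel [WR21] adds noise and discrete time and allows $\beta\lesssim n^{-3}$. In [WR20b], the authors expect that $O(k^2\log n)$ measurements suffice, note that their condition on $\beta$ is not sharp, and discuss a possible dependence on the largest entry of the signal.

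Several results point to a barrier at $k^2$ measurements. It holds, up to logarithms, for a convex relaxation [LV13]. There is also evidence from planted clique conjectures in noisy models [BB20] and from low-degree polynomials [AV23]. Lower bounds for general first-order methods are known when $k$, $m$ and $n$ are proportional and the number of iterations is fixed [CMW20]. None of these shows that mirror descent fails, since it uses exact noiseless data continuously for a time that grows with $k$.

### 1.1 Our contributions

Our first result is an unconditional lower bound for the unmodified flow (Theorem 2). For flat signals and a time horizon $n^\gamma$, recovery fails below $2k^2\log n$ measurements. It fails below $\frac23k^2\log n$ even if a support coordinate is given. The constant $2$ is attained (Corollary 4). The lower bound also holds for Hadamard Wirtinger flow with restarts (Theorem 5).

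Our second result concerns the behavior established in [WR20b], namely recovery along a trajectory that stays sparse. For flat signals, we determine the pairs $(m,\beta)$ for which it occurs (Theorem 3). In particular:

- From a support coordinate, and for $\beta\le n^{-2}$, the threshold is $\frac43k^2\log n$. With the original rule for choosing the coordinate, it is $3k^2\log n$.
- The exponent $4$ in the condition on $\beta$ can be replaced by any number above $1$, and by no number below $1$.
- The warm-up lasts $(\frac{\sqrt3}2+o(1))\,k\log(1/\beta)$.

The positive halves of these statements hold for all signals with non-zero entries of size at least $c/\sqrt k$.

Our communication bound uses the direct sum and cut-and-paste method of [BJKS04, Jay09]. Its first step is a total variation version of a decomposition in [BGMNW16]. Related methods give memory bounds for planted problems [GHPS26]. Splitting data by features has been studied for sparse optimization [BLGBS15] and covariance estimation [TH26]. Our simulation follows the known principle that analytic differential equations can be solved to exponential accuracy at polynomial cost [BGP11]. To our knowledge, combining these ideas into a lower bound for a gradient flow is new.

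## 2 Preliminaries

We normalize $\|x^\star\|_2=1$ and write $S$ for the support of $x^\star$ and $k=|S|$. The smallest and largest non-zero magnitudes are $x^\star_{\min}$ and $x^\star_{\max}$. The signal is *flat* if both equal $1/\sqrt k$. We write $x_S$ for $x$ with the entries outside $S$ set to zero, and $\operatorname{dist}(x,x^\star)=\min_\pm\|x\pm x^\star\|_2$. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 Mirror descent

The hypentropy mirror map [GHS20] with parameter $\beta>0$ is
$$\Phi(x)=\sum_{i}\Big(x_i\operatorname{arcsinh}(x_i/\beta)-\sqrt{x_i^2+\beta^2}\Big).$$
In the coordinates $\theta=\nabla\Phi(X)$, mirror descent on an objective $F$ reads
$$\dot\theta=-\nabla F(X),\qquad X_i=\beta\sinh\theta_i.\tag{1}$$
The Bregman divergence is $D_\Phi(x^\star,x)=\sum_i\int_{x_i^\star}^{x_i}\frac{y-x^\star_i}{\sqrt{y^2+\beta^2}}\,dy$. Along the flow,
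$$\frac d{dt}F(X)=-\sum_i\sqrt{X_i^2+\beta^2}\,(\nabla_iF(X))^2,\qquad \frac d{dt}D_\Phi(x^\star,X)=-\langle\nabla F(X),X-x^\star\rangle.\tag{2}$$

### 2.2 Sparse phase retrieval

The matrix $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and columns $a_1,\dots,a_n$. We observe $A$ and $Y_j=(Ax^\star)_j^2$, and take
$$F(x)=\frac1{4m}\sum_{j=1}^m\big((Ax)_j^2-Y_j\big)^2.$$
Put $\rho(x)=x^Tx^\star$ and $\kappa(x)=3\|x\|_2^2-1$. The population risk $f=\mathbb EF$ satisfies
$$f=\tfrac23+\tfrac1{12}\kappa^2-\rho^2,\qquad\nabla f(x)=\kappa x-2\rho x^\star.\tag{3}$$

### 2.3 Communication protocols

Suppose that $K$ players hold disjoint blocks of columns and share a random variable $W$. In a *$B$-bit protocol*, they publish $B$ bits on a fixed schedule. Each bit is a measurable function of $W$, the speaker's columns and the earlier bits. The output is a set $\widehat S$ of at most $B$ indices, determined by $W$ and the published bits. There is no limit on computation.

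## 3 The algorithm

We run (1) from the initial point of [WR20b],
$$X(0)=\sqrt{\bar Y/3}\;e_{i_0},\qquad \bar Y=\frac1m\sum_jY_j.$$
The index $i_0$ is either given or chosen to maximize a *score* $\psi(Y,a_i)$. We allow any measurable $\psi$ such that, for almost every $Y$, the law of $\psi(Y,g)$ with $g\sim\mathcal N(0,I_m)$ has no atoms. Two examples are
$$\psi_{\rm raw}=\frac1m\sum_jY_jA_{ji}^2,\qquad\psi_{\rm cen}=\frac1m\sum_j(Y_j-\bar Y)A_{ji}^2.$$
The first is the rule of [WR20a, WR20b]. Centering the weights was shown to optimize a deflection criterion in [XE26].

## 4 Main results

The following lemma says that a short protocol cannot find hidden columns unless one of them stands out on its own. The dependence among the hidden columns is arbitrary, so the lemma applies to noiseless measurements.

**Lemma 1.** *Let $(W,V_1,\dots,V_K)$ have any joint law such that $V_l\in\mathbb R^m$ has conditional density $\Lambda_l(W,\cdot)$ with respect to $\mathcal N(0,I_m)$ given $W$. Player $l$ holds at least $N$ columns. The one at an independent uniform position $J_l$ equals $V_l$, and the others are independent standard Gaussian vectors. Then, for every $B$-bit protocol and every $M\ge1$,*
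$$\mathbb P\big[\widehat S\cap\{J_1,\dots,J_K\}\ne\emptyset\big]\le\frac BN+\sqrt{\frac{KMB}N}+\sum_{l=1}^K\mathbb P[\Lambda_l(W,V_l)>M].$$

In our lower bound, $H\subset S$ is a possibly empty set of revealed coordinates. Call $i_0$ *admissible* if $i_0\in H$, or if fewer than $n^\gamma$ indices outside $H$ have a larger score.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $k\le n^\gamma$, $\nu=\|x^\star_H\|_2$ and $\mu=\max_{i\notin H}|x_i^\star|$. Assume $\mu^2+\nu^2\le\gamma$ and*
$$m\,\mu^2(\mu^2+2\nu^2)\le(2-\varepsilon)\log n.\tag{4}$$
*Fix any $\beta>0$ and any score. With probability at least $1-n^{-\gamma}$, for all admissible $i_0$,*
$$\sup_{0\le t\le n^\gamma}\|X_{S\setminus H}(t)\|_1\le n^{-\gamma}.$$
*In particular, $\operatorname{dist}(X(t),x^\star)\ge\sqrt{1-\nu^2}-n^{-\gamma}$ for all $t\le n^\gamma$.*

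For a flat signal, (4) reads $m\le\frac{2-\varepsilon}{1+2|H|}k^2\log n$.

A direct proof would delete the small support coordinates and compare the two flows. The difficulty is that a non-convex flow may amplify their tiny influence exponentially. We avoid any comparison of trajectories. The columns interact only through the $m$-dimensional vector $AX(t)$, so players holding blocks of columns can follow the flow to exponential accuracy with far fewer than $n$ bits. Lemma 1 then applies. The proof is in Appendix D.

The remaining results concern the regime
$$n\to\infty,\qquad\log^2n\le k=n^{o(1)},\qquad\frac m{k^2\log n}\to\alpha\in(0,\infty).\tag{5}$$
Define
$$L=\log\frac1\beta,\qquad T^\star=\frac{\sqrt3}2kL,\qquad\alpha^\star(b)=\frac{b^2}{3(b-1)}\quad(1<b\le2).$$

**Theorem 3.** *Assume (5). Fix $b\in(1,2]$ and a sufficiently small $\eta>0$. Each of the following holds with high probability.*

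*(i) Let $x^\star_{\min}\ge c/\sqrt k$ for a constant $c>0$, let $\alpha>\alpha^\star(b)$, and let $\beta\le n^{-b}$. There is a constant $\omega=\omega(\alpha,b)>0$ such that, for every $i_0$ with $(x_{i_0}^\star)^2\ge(1-o(1))/k$,*
$$\sup_{t\ge0}\|X_{S^c}(t)\|_1\le\beta^\omega,\qquad\sup_{t\ge(1+\eta)T^\star}\operatorname{dist}(X(t),x^\star)\le\beta^\omega.\tag{6}$$

*(ii) Let $x^\star$ be flat and $\beta\le n^{-1/2}$. There is a constant $\delta_0=\delta_0(\alpha,b,\eta)>0$ such that, for every $i_0\in S$, with $T_{\rm off}=\inf\{t:\|X_{S^c}(t)\|_1\ge\delta_0\}$,*
$$\max_{i\in S\setminus\{i_0\}}|X_i(t)|\le\beta^{\eta/2}\quad\text{for }t\le\min\{T_{\rm off},(1-\eta)T^\star\}.\tag{7}$$
*Moreover, $T_{\rm off}\le(1-\eta)T^\star$ if $\alpha<4/3$, and also if $\alpha<\alpha^\star(b)$ and $\beta\ge n^{-b}$.*

*(iii) Let $\beta\ge n^{-1+\eta}$. For every $i_0$, we have $|X_i(t)|\le n^{-1+o(1)}$ for all $i\ne i_0$ and all $t\ge0$.*

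**Corollary 4.** *Assume (5), and let $i_0$ maximize a score. Put $v=3$ for $\psi_{\rm raw}$ and $v=2$ for $\psi_{\rm cen}$. With high probability:*

*(a) For either score, if $\alpha>v$, $\beta\le n^{-2}$ and $x^\star_{\min}\ge c/\sqrt k$, then (6) holds.*

*(b) For either score, if $\alpha<v$ and $x^\star$ is flat, then $i_0\notin S$.*

*(c) For any score and any $\beta>0$, if $\alpha<2$ and $x^\star$ is flat, then $\operatorname{dist}(X(t),x^\star)\ge1-o(1)$ for all $t\le n^\gamma$, where $\gamma=\gamma(\alpha)>0$.*

**The phase boundary.** Below the curve $\alpha^\star$, a constant amount of mass builds up off the support before a second support coordinate is found. For $b<2$, this mass comes from many moderately large gradients. For $\beta\le n^{-2}$, the threshold is set by the largest gradients. This is the freezing mechanism of the random energy model [Der81].

**Length of the warm-up.** Above the curve, $T_{\rm off}=\infty$. Hence (6) and (7) show that a flat signal is recovered at time $(1+o(1))T^\star$. When $L=n^{o(1)}$, the horizon $n^\gamma$ of the lower bound exceeds every fixed power of $T^\star$.

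**Dependence on the largest entry.** Let $x^\star$ have one entry $x^\star_{\max}=o(1)$ and $k-1$ equal smaller entries, and reveal the largest. Then $\mu^2(\mu^2+2\nu^2)\le3(x_{\max}^\star)^2/k$. So Theorem 2 applies whenever $m\le\frac13k(x^\star_{\max})^{-2}\log n$. For such values of $x^\star_{\max}$, no guarantee for the flow on this horizon that depends only on $k$, $n$ and $x^\star_{\max}$ can improve on the order $k(x^\star_{\max})^{-2}\log n$ suggested by [WR20a].

**Remark 1 (On what is not proved).** The exponent $\gamma$ is a small multiple of $\varepsilon^2$, so we do not cover $k$ close to $\sqrt n$. Theorem 2 makes no claim after time $n^\gamma$. From a support coordinate with $\alpha$ between $2/3$ and the phase boundary, and for $\psi_{\rm raw}$ with $2\le\alpha<3$, we prove that mass leaves the support. We do not exclude a later recovery in these ranges.

## 5 Connection with Hadamard Wirtinger flow

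Hadamard Wirtinger flow [WR20a] discretizes (1). With step size $h$, it sets $X^t=U^t\odot U^t-V^t\odot V^t$ and
$$U^{t+1}=U^t\odot\big(\mathbf 1-2h\nabla F(X^t)\big),\qquad V^{t+1}=V^t\odot\big(\mathbf 1+2h\nabla F(X^t)\big).$$
All initial entries equal some $u_0>0$, except for $U^0_{i_0}=(\sqrt{\bar Y/3}+u_0^2)^{1/2}$. The method is restarted from several top-scoring indices. The lower bound carries over, as long as the iterates have not blown up.

**Theorem 5.** *In the setting of Theorem 2, fix $u_0>0$ and $0<h\le n^\gamma$. With probability at least $1-n^{-\gamma}$, we have $\|X^t_{S\setminus H}\|_1\le n^{-\gamma}$ for every admissible $i_0$ and every $t\le n^\gamma$ such that $\max_{s\le t}(\|U^s\|_2^2+\|V^s\|_2^2)\le n^\gamma$.*

## 6 Conclusion

For very sparse signals, the sample bound of [WR20b] can be lowered to $(2+o(1))k^2\log n$. On the horizon $n^\gamma$, no choice of $\beta$ or of the score, and no restarts from the top $n^\gamma$ indices, lower it further. It remains open whether the flow can ever recover after crossing the phase boundary of Theorem 3, and what the constants are when $k$ is a fixed power of $n$.

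## References

- [AV23] G. Arpino, R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.
- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
- [BGMNW16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- [BGP11] O. Bournez, D. Graça, A. Pouly. Solving analytic differential equations in polynomial time over unbounded domains. MFCS, 2011.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- [BLGBS15] A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, F. Sha. A distributed Frank–Wolfe algorithm for communication-efficient sparse learning. arXiv:1404.2644.
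- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.
- [CLM16] T. Cai, X. Li, Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. Ann. Statist., 2016.
- [CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
- [Der81] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.
- [DZ98] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.
- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [GHS20] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.
- [Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
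- [LV13] X. Li, V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. SIAM J. Math. Anal., 2013.
- [TH26] J. Y. Tan, G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- [WGL20] B. Woodworth, S. Gunasekar, J. Lee, et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- [WR20a] F. Wu, P. Rebeschini. Hadamard Wirtinger flow for sparse phase retrieval. arXiv:2006.01065.
- [WR20b] F. Wu, P. Rebeschini. A continuous-time mirror descent approach to sparse phase retrieval. arXiv:2010.10168.
- [WR21] F. Wu, P. Rebeschini. Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. arXiv:2105.03678.
- [XE26] M. Xu, Y. C. Eldar. Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization. arXiv:2606.21504.

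# Appendix

Appendix A rewrites the flow in $m$ dimensions, and Appendix B proves Lemma 1. Appendix C states supporting lemmas, from which Appendix D derives the main results. Appendix E proves those lemmas. Appendix F lists the standard facts (F1)–(F5) that we use.

Constants $C,c'>0$ may change from line to line. They are universal in the proofs of Theorems 2 and 5 and Lemmas 6–8. Elsewhere they may depend on $\alpha,b,c,\eta$.

## A Mirror descent as an $m$-dimensional system

Let $G(z)_j=(Y_j-z_j^2)z_j/m$, so that $\nabla_iF(x)=-a_i^TG(Ax)$. By (2), $F$ does not increase. Hence $AX(t)$ and $\dot\theta$ stay bounded, and the flow exists for all time. Put $\lambda(t)=\int_0^tG(AX(s))\,ds$. Then
$$\theta_i(t)=\theta_i(0)+a_i^T\lambda(t),\qquad\dot\lambda=G(z(\lambda)),\qquad z(\lambda)=\sum_ia_i\,\beta\sinh\big(\theta_i(0)+a_i^T\lambda\big).\tag{8}$$

Let $Z$ be an integer with $m\log^6n\le Z\le\sqrt n$. Call the data *$Z$-regular* if:

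- $\|a_i\|_2\le Z$ and $Y_j\le Z$ for all $i,j$;
- $\|A^T\lambda\|_2\ge\frac12\sqrt n\|\lambda\|_2$ for all $\lambda\in\mathbb R^m$;
- $\|AX(t)\|_2\le Z$ for all $t$, $\beta$ and $i_0$.

For large $n$, the data are $Z$-regular with probability at least $1-1/n$. Indeed, with this probability the second property holds by (F1), and all $|A_{ji}|$ and $\sqrt{Y_j}$ are at most $\log n$. This gives the first property and $4F(X(0))\le\log^8n$. Therefore
$$\|AX(t)\|_2^2\le\sum_jY_j+m\sqrt{4F(X(t))}\le2m\log^4n.$$

## B Proof of Lemma 1

Fix $W=w$. Let $\mathbb Q$ be the law of the transcript $\Pi$ when all columns are independent standard Gaussian vectors. Let $\mathbb Q_{i,v}$ be its law when, in addition, column $i$ is set to $v$. Put $d_w(i,v)=\operatorname{TV}(\mathbb Q,\mathbb Q_{i,v})$.

**Step 1: Reduce to one hidden column.** Let $\mathbb P_{j,v}$ be the law of $\Pi$ given $J_l=j_l$ and $V_l=v_l$ for all $l$. Under this conditioning the blocks are independent. The inputs that produce a transcript $\pi$ form a product set over the players.

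Suppose $\mathbb Q(\pi)>0$. Let $r_l(\pi)$ be the probability of the $l$-th factor of this set with column $j_l$ set to $v_l$, divided by its probability with all columns Gaussian. Then
$$\mathbb P_{j,v}(\pi)=\mathbb Q(\pi)\prod_lr_l(\pi),\qquad\mathbb Q_{j_l,v_l}(\pi)=\mathbb Q(\pi)\,r_l(\pi).$$
For non-negative numbers, $(1-\prod_lr_l)_+\le\sum_l(1-r_l)_+$. Taking expectations under $\mathbb Q$ gives
$$\operatorname{TV}(\mathbb Q,\mathbb P_{j,v})\le\sum_ld_w(j_l,v_l).\tag{9}$$

**Step 2: Average over the position.** Let $g\sim\mathcal N(0,I_m)$, and compute mutual information with all columns Gaussian. Pinsker's inequality and independence of the columns give
$$\sum_i\mathbb E\,d_w(i,g)^2\le\sum_iI(\Pi;a_i)\le I\big(\Pi;(a_i)_i\big)\le B.$$
Thus $\sum_l\mathbb E\,d_W(J_l,g)^2\le B/N$. Splitting according to whether $\Lambda_l>M$, we get
$$\mathbb E\,d_W(J_l,V_l)\le\mathbb P[\Lambda_l(W,V_l)>M]+\big(M\,\mathbb E\,d_W(J_l,g)^2\big)^{1/2}.$$
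By Cauchy–Schwarz, the square roots sum to at most $\sqrt{KMB/N}$.

A transcript drawn from $\mathbb Q$ is independent of the positions, so its output contains one of them with probability at most $B/N$. Adding the expectation of (9) proves the lemma. ∎

## C Supporting lemmas

The first three lemmas serve the lower bound.

**Lemma 6.** *Let $W=(Y,(a_i)_{i\in H})$ and $i\in S\setminus H$. Let $\Lambda(W,\cdot)$ be the conditional density of $a_i$ given $W$ with respect to $\mathcal N(0,I_m)$. If $\mu^2+\nu^2\le\gamma\le1/50$ and $0<s\le1$, then*
$$\log\mathbb E\,\Lambda(W,a_i)^s\le m\mu^2(\mu^2+2\nu^2)\Big(\frac{s(1+s)}2+C\gamma\Big).$$

**Lemma 7.** *Let $n$ be large and $n\beta\le Z^3$, and fix $i_0$. Split the columns outside $H$ among $K\le Z$ players who know $W$. There is a $Z^C$-bit protocol, defined on all inputs, whose output on $Z$-regular data contains every $i\notin H$ with $\sup_{t\le Z}|X_i(t)|>1/Z$.*

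**Lemma 8.** *If the data are $Z$-regular and $n\beta\ge8Z^2$, then $|X_i(t)|\le16Z^2/n$ for all $i\ne i_0$ and $t\ge0$.*

For the next lemma, put $E=\nabla F-\nabla f$ and
$$\mathcal W=\{w:w=w_S,\ \|w\|_2\le3\},\qquad\mathcal W_0=\{w\in\mathcal W:|\rho(w)|\le k^{-1/4},\ |\kappa(w)|\le4k^{-1/4}\}.$$

**Lemma 9.** *Assume (5) and fix $q>0$. There is a deterministic sequence $\epsilon_n\to0$ such that, with $\epsilon(w)=\epsilon_n(1+\|w\|_1)/k$, the following hold with high probability.*

*(a) $|E_i(w)|\le\epsilon(w)$ for $i\in S$ and $w\in\mathcal W$.*

*(b) $|\nabla_iF(w)|\le C/k+\epsilon(w)$ for $i\notin S$ and $w\in\mathcal W$.*

*(c) There are $\Gamma_i\ge0$ with $\sum_{i\notin S}\exp(q\sqrt{2\log n}\,\Gamma_i)\le n^{1+q^2+\epsilon_n}$ such that*
$$|\nabla_iF(w)|\le\sqrt{(8/9+\epsilon_n)/m}\;\Gamma_i+\epsilon(w)\quad\text{for }i\notin S\text{ and }w\in\mathcal W_0.$$

*(d) $\|E(x)-E(x')\|_\infty\le C(1+\|x\|_1+\|x'\|_1)^2\|x-x'\|_1/k$ for all $x,x'\in\mathbb R^n$.*

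*(e) $|\bar Y-1|\le1/k$, $\min_jY_j\ge m^{-3}$ and $\max_{j,i}|A_{ji}|\le3\sqrt{\log n}$.*

**Lemma 10.** *Assume (5). Let $R_i=\psi_{\rm raw}(Y,a_i)-\bar Y$ and $v=3$, or $R_i=\psi_{\rm cen}(Y,a_i)$ and $v=2$. With high probability,*
$$\max_{i\in S}|R_i-2(x_i^\star)^2|=o(1/k),\qquad\max_{i\notin S}R_i=\big(2\sqrt{v/\alpha}+o(1)\big)/k.$$

## D Proof of the main results

### Proof of Theorem 2

Let $Z=\lceil n^{3\gamma}\rceil$ and $K=|S\setminus H|$. Since $\mu^2\ge(1-\gamma)/k$, condition (4) gives $m\le8k^2\log n$. So the data are $Z$-regular with probability at least $1-1/n$.

**Step 1: Hide the support.** Split the indices outside $H$ into $K$ blocks of size at least $N=n/(2k)$. Move the $l$-th unrevealed entry of $x^\star$ to a uniform position in block $l$. The scores and the flow are equivariant under permutations of the coordinates, so the probability in the theorem is unchanged. We are now in the setting of Lemma 1, with $W$ as in Lemma 6.

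**Step 2: Build the protocol.** Let $p_i=\mathbb P_g[\psi(Y,g)\ge\psi(Y,a_i)]$. For $i\notin S$, these variables are independent and uniform. Call $i\notin H$ a candidate if $p_i\le Z/n$. Except with probability $2e^{-c'Z}$, there are between $Z/2$ and $3Z$ candidates. Every candidate outscores every non-candidate, so all admissible indices outside $H$ are then candidates.

Each player announces up to $3Z$ candidates. If $n\beta\le Z^3$, the players then run Lemma 7 for each $i_0\in H$ and for each of the first $3Z$ announced indices. The output $\widehat S$ consists of the announced indices and the outputs of these runs. This takes $B\le n^{C\gamma}$ bits.

Suppose that the data are regular, the number of candidates is as above, and $\widehat S$ misses $S\setminus H$. Then no admissible $i_0$ lies in $S\setminus H$. Lemma 7, or Lemma 8 if $n\beta>Z^3$, gives $|X_i(t)|\le1/Z$ for all $i\in S\setminus H$ and $t\le Z$. This implies the conclusion.

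**Step 3: Bound the probability.** Take $M=n^{1-\varepsilon/4}$ and $s=\varepsilon/8$. By Lemma 6, condition (4) and Markov's inequality,
$$\mathbb P[\Lambda_l>M]\le n^{s[(1-\varepsilon/2)(1+s)-1+\varepsilon/4]+C\gamma}\le n^{-\varepsilon^2/64+C\gamma}.$$
By Lemma 1, $\widehat S$ meets $S\setminus H$ with probability at most
$$n^{C\gamma}\big(n^{-1}+n^{-\varepsilon/8}+n^{-\varepsilon^2/64}\big).$$
Taking $\gamma$ to be a small multiple of $\varepsilon^2$ completes the proof. ∎

### Proof of Theorem 5

Only Lemmas 7 and 8 need replacing. Each player updates its own coordinates of $(U,V)$, and player 1 also handles $H$. At every step, each player publishes a rounded value of its part of $AX$. The sum is used in place of $AX$ in $\nabla_iF=-a_i^TG(AX)$.

On the ball $\|(U,V)\|_2\le Z$, we have $\|X\|_1\le Z^2$ and $\|X-X'\|_1\le2Z\|(U,V)-(U',V')\|_2$. For regular data, one update is therefore $Z^{C}$-Lipschitz in $(U,V)$ and in the rounding error. Round to accuracy $Z^{-C'Z}$, with $C'$ large. For up to $Z$ steps, the simulated iterates then stay within $Z^{-4}$ of the true ones, as long as the true ones have stayed in the ball of radius $Z/2$.

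At every step, each player also lists its simulated coordinates with $|X_i|\ge1/(2Z)$. There are at most $2Z^3$ of them. Messages that do not fit are replaced by zeros. This protocol uses $Z^C$ bits and lists every $i\notin H$ with $|X_i^t|>1/Z$ at a time covered by the theorem. The rest of the previous proof is unchanged. ∎

### Proof of Theorem 3(i)

Put $\vartheta_0=\sqrt{4/(3\alpha)}$. The condition $\alpha>\alpha^\star(b)$ is equivalent to $1+b^2\vartheta_0^2/4<b$. Fix $\vartheta>\vartheta_0$ such that $q=b\vartheta/2$ satisfies $1+q^2<b$, and set
$$4\omega=1-(1+q^2)/b,\qquad\delta=\beta^{3\omega}.$$
By (5), $\delta$ is smaller than any fixed negative power of $m$. Let $\eta\le1/12$ satisfy $(1+5\eta)\vartheta_0<\vartheta$. It suffices to prove (6) with $5\eta$ in place of $\eta$.

We argue deterministically on the event of Lemma 9. After changing the global sign of $x^\star$ and reflecting coordinates, we may assume $x_i^\star>0$ for all $i\in S$. Write $w=X_S(t)$, $\rho=\rho(w)$ and $\kappa=\kappa(w)$. Let $T_0$ be the supremum of the times up to which
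$$w\ge0,\qquad\tfrac15\le\|w\|_2\le2,\qquad\|X_{S^c}\|_1\le\delta.\tag{10}$$
Steps 1–4 concern times $t\le T_0$. For these, $\rho\ge c\|w\|_1/\sqrt k\ge c/(5\sqrt k)$, so $\epsilon(w)=o(\rho/\sqrt k)$. Lemma 9(b),(d) and (3) also give
$$\|\nabla F(X)-\nabla F(w)\|_\infty+|F(X)-F(w)|\le C\delta.\tag{11}$$

**Step 1: Confine the trajectory.** Integrating Lemma 9(a) along the segment from $0$ to $w$ gives $F(X)-F(0)=f(w)-f(0)+o(\rho^2)$. At time $0$, we have $|\kappa|\le1/k$, and $\rho$ takes a value $\rho_0\ge(1-o(1))/\sqrt{3k}$. Since $F$ does not increase, (3) yields
$$\kappa^2/12+(1-o(1))\rho_0^2\le(1+o(1))\rho^2.$$
Therefore
$$\rho\ge\frac{1-o(1)}{\sqrt{3k}},\qquad|\kappa|\le3.5\rho.\tag{12}$$
As $\rho\le\|w\|_2$, the second bound implies $0.23\le\|w\|_2\le1.41$.

Define the clock $s(t)=\int_0^t2\rho/\sqrt k$. For $i\in S$ with $0\le X_i\le\eta x_i^\star$,
$$\dot\theta_i=2\rho x_i^\star-\kappa X_i+o(\rho/\sqrt k)\ge(1-2\eta)\sqrt k\,x_i^\star\,\dot s>0.\tag{13}$$
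So no support coordinate turns negative. Hence $T_0<\infty$ is possible only if $\|X_{S^c}(T_0)\|_1=\delta$.

**Step 2: Bound the warm-up.** By (13), $X_i$ never crosses $\eta x_i^\star$ downwards. Since $\operatorname{arcsinh}(\eta/\beta)\le L$, we have $X_i\ge\eta x_i^\star$ once $s\ge L/((1-2\eta)\sqrt k\,x_i^\star)$.

The coordinates with $x_i^\star\ge(1-\eta)/\sqrt k$ carry squared norm at least $\eta$. Thus $\rho\ge\eta^2$ once $s\ge(1+4\eta)L$. By (12), the time spent before that point is at most $(1+4\eta+o(1))T^\star$.

Let $T_1$ be the time at which $s=2L/c$. Reaching it takes a further time $O(\sqrt kL)$. From $T_1$ on, $X_i\ge\eta x_i^\star$ for all $i\in S$.

**Step 3: Establish linear convergence.** The functions $f$ and $\|\nabla f\|_2^2$ depend only on $\rho$ and $\|w-\rho x^\star\|_2$. Moreover,
$$\nabla f(w)=\rho(\kappa-2)x^\star+\kappa(w-\rho x^\star).$$
On $\{\rho\ge\eta^2,\ \|w\|_2\le2\}$, both functions therefore vanish only at $x^\star$, where the Hessian is $2I+4x^\star x^{\star T}$. By compactness in two variables, both are comparable to $\|w-x^\star\|_2^2$ on this set, with constants depending only on $\eta$.

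Let $u$ be a unit vector supported on $S$. The map $y\mapsto E_S(x^\star+yu)$ is a cubic polynomial that vanishes at $0$. By Lemma 9(a), its Euclidean norm is $o(1)$ on $[-2,2]$, so its coefficients are $o(1)$. Hence $\|E_S(w)\|_2\le o(1)\|w-x^\star\|_2$. Integrating gives $|F(w)-f(w)|\le o(1)\|w-x^\star\|_2^2$.

Thus, for $t\ge T_1$, both $F(w)$ and $\|\nabla_SF(w)\|_2^2$ are comparable to $\|w-x^\star\|_2^2$. By (2) and (11), there is a constant $C_1$ such that
$$\frac d{dt}F(X)\le-\frac{\eta c}{\sqrt k}\|\nabla_SF(X)\|_2^2\le-\frac{c'}{\sqrt k}F(X)\quad\text{while }F(X)\ge C_1\delta.$$
Let $T_2$ be the first time $t\ge T_1$ with $F(X)\le C_1\delta$, and put $T=\min\{T_0,T_2\}$. The part of $[0,T]$ after $T_1$ has length $O(\sqrt kL)$. Altogether,
$$T\le(1+5\eta)T^\star,\qquad s(T)=O(L).$$

**Step 4: Bound the off-support coordinates.** If $\rho\le k^{-1/4}$, then $w\in\mathcal W_0$ by (12), and Lemma 9(c) applies. Otherwise $1/k=o(\dot s)$, and we use Lemma 9(b). In both cases, for $i\notin S$,
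$$|\dot\theta_i|\le\sqrt{(8/9+\epsilon_n)/m}\;\Gamma_i+o(\dot s).$$
By the definitions of $T^\star$ and $\vartheta_0$,
$$T^\star\sqrt{8/(9m)}=(\vartheta_0+o(1))\,L/\sqrt{2\log n}.\tag{14}$$
Put $p=L/(b\log n)\ge1$. For $t\le T$, we obtain $|\theta_i|\le pq\sqrt{2\log n}\,\Gamma_i+o(L)$. Hence
$$\|X_{S^c}\|_1\le\beta e^{o(L)}\Big(\sum_{i\notin S}e^{q\sqrt{2\log n}\,\Gamma_i}\Big)^p\le\beta^{4\omega-o(1)}<\delta.$$
It follows that $T=T_2<T_0$.

**Step 5: Extend to all later times.** At time $T_2$, we have $\|w-x^\star\|_2^2\le C\delta$. Since $X_i\ge\eta x_i^\star$ on $S$, the integral formula gives $D_\Phi(x^\star,X(T_2))\le C\sqrt k\,\delta$.

By Lemma 9(e), the vectors $z=AX$ and $z^\star=Ax^\star$ have the same signs at time $T_2$. No $z_j$ vanishes later, as this would force $F\ge m^{-7}/4>C_1\delta$. So, for $t\ge T_2$,
$$\frac d{dt}D_\Phi(x^\star,X)=-\frac1m\sum_j(z_j-z_j^\star)^2z_j(z_j+z_j^\star)\le0.$$
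The integral formula also gives
$$D_\Phi(x^\star,x)\ge\frac{\|x-x^\star\|_2^2}{2(2+\|x-x^\star\|_2)},\qquad D_\Phi(x^\star,x)\ge\|x_{S^c}\|_1-n\beta.$$
Since $n\beta\le\beta^{1-1/b}\le\beta^{4\omega}$, both bounds in (6) follow. ∎

### Proof of Theorem 3(ii) and (iii)

We work on the event of Lemma 9. Let $w_0=e_{i_0}/\sqrt3$ and $\delta_0\le1/20$. Stop the flow at $\min\{T_{\rm off},(1-\eta)T^\star\}$. Stop it earlier if equality occurs in (7) or if $\|X-w_0\|_1=5\delta_0$.

**Step 1: Rule out an early stop.** Up to the stop, $\|X\|_1\le1$, so $\rho(X)^2\le1/k$. By Lemma 9(d) and $E(0)=0$, the function $F-f$ varies by at most $C/k$ on the unit $\ell_1$ ball. Monotonicity of $F$ and (3) then give $\kappa(X)^2\le C/k$.

The $\ell_1$ mass outside $i_0$ is at most $2\delta_0$. Therefore $|X_{i_0}^2-1/3|\le4\delta_0^2+o(1)$ and $\|X-w_0\|_1\le3\delta_0$. By Lemma 9(d),
$$\dot\theta_i=2\rho(X)x_i^\star-\kappa(X)X_i-E_i(w_0)+O(\delta_0/k),\tag{15}$$
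with a constant depending only on $\alpha$.

For $i\in S\setminus\{i_0\}$, the first term is at most $2\|X\|_1/k$ in magnitude, and the next two are $o(1/k)$. Hence $|\dot\theta_i|\le(1+C\delta_0)L/T^\star$. For small $\delta_0$, this gives $|X_i|\le\beta^{2\eta/3}$. So the flow is not stopped early, and (7) holds.

**Step 2: Count growing off-support coordinates.** Given the columns in $S$, the variables $-E_i(w_0)$ for $i\notin S$ are independent centered Gaussians. Their variance is $m^{-2}\sum_j(z_j^2-Y_j)^2z_j^2$, where $z=Aw_0$. By (17) below and Chebyshev's inequality, with high probability this equals $(8/9+o(1))/m$ for all $k$ choices of $i_0$.

Fix $u\in(0,1)$, and let $\vartheta_0=\sqrt{4/(3\alpha)}$ as before. By (14), the Gaussian tail and a binomial Chernoff bound, with high probability there are, for every $i_0$, at least $n^{1-u^2-o(1)}$ indices $i\notin S$ with $-E_i(w_0)\ge u\vartheta_0L/T^\star$.

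For such an index and small $\delta_0$, (15) gives $\dot\theta_i\ge(1-\eta)u\vartheta_0L/T^\star$ whenever $|X_i|\le1/k$. Suppose $T_{\rm off}>(1-\eta)T^\star$. Then, at time $(1-\eta)T^\star$,
$$\|X_{S^c}\|_1\ge n^{1-u^2-o(1)}\min\big\{1/k,\ \beta^{1-(1-\eta)^2u\vartheta_0}\big\}.$$

- If $\alpha<4/3$, take $u\in(1/\vartheta_0,1)$. For small $\eta$, the minimum equals $1/k$.
- If $4/3\le\alpha<\alpha^\star(b)$ and $\beta\ge n^{-b}$, take $u=b\vartheta_0/2<1$. Then $1-u^2-b(1-u\vartheta_0)=1+b^2/(3\alpha)-b>0$.

In both cases the right side tends to infinity for small $\eta$, a contradiction. This proves (ii).

Part (iii) is Lemma 8 with $Z=\lceil m\log^6n\rceil=n^{o(1)}$. ∎

### Proof of Corollary 4

We have $(x_{\max}^\star)^2\ge1/k$. If $\alpha>v$, Lemma 10 therefore shows that the maximizer satisfies $(x_{i_0}^\star)^2\ge(1-o(1))/k$. Theorem 3(i) with $b=2$ gives (a). Lemma 10 also gives (b). Part (c) is Theorem 2 with $H=\emptyset$. ∎

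## E Proof of supporting lemmas

### Proof of Lemma 6

The rows are independent, so it suffices to treat $m=1$. Let $a$ be the entry in column $i$. Write the contribution of $H$ to the signed measurement $y$ as $\nu\xi$, with $\xi$ standard Gaussian. Put
$$r^2=\nu^2+(x_i^\star)^2,\qquad\zeta=(\nu\xi+x_i^\star a)/r,\qquad\chi=r^4-\nu^4\le\mu^2(\mu^2+2\nu^2).$$
Let $\mathbb E_0$ and the norms below refer to independent standard Gaussians $y,\xi,a$. Relative to this law, (F4) shows that $(y^2,\xi,a)$ has density $D_r(y,\zeta)$, where
$$D_r(y,\zeta)=\sum_{p\ge0}r^{2p}\mathsf h_{2p}(y)\mathsf h_{2p}(\zeta)=\frac1{\sqrt{1-r^2}}\exp\Big(-\frac{r^2(y^2+\zeta^2)}{2(1-r^2)}\Big)\cosh\frac{ry\zeta}{1-r^2}.$$
Hence $\Lambda=1+\Delta/D$, with $D=D_\nu(y,\xi)$ and $\Delta=D_r(y,\zeta)-D$.

The $p$-th term of $\Delta$ is a polynomial of degree $4p$ with squared $L^2$ norm $r^{4p}-\nu^{4p}\le p\,r^{4(p-1)}\chi$. These terms are orthogonal. Using hypercontractivity and $r^2\le\gamma\le1/50$, we get
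$$\mathbb E_0\Delta=0,\qquad\|\Delta\|_2^2\le(1+C\gamma)\chi,\qquad\|\Delta\|_6\le\sum_{p\ge1}5^{2p}r^{2(p-1)}\sqrt{p\chi}\le C\sqrt\chi.$$
The closed form gives $1/D\le\Omega:=e^{\nu^2(y^2+\xi^2)}$, where $\|\Omega-1\|_2\le C\gamma$ and $\|\Omega^2\|_2\le C$. By Cauchy–Schwarz and $\sqrt\chi\le\gamma$,
$$\mathbb E_0[\Delta^2/D]\le(1+C\gamma)\chi,\qquad\mathbb E_0[|\Delta|^3/D^2]\le C\gamma\chi.$$
For $u\ge-1$, we have $(1+u)^{1+s}\le1+(1+s)u+\frac{s(1+s)}2u^2+C|u|^3$. Therefore
$$\mathbb E\Lambda^s=\mathbb E_0\big[D(1+\Delta/D)^{1+s}\big]\le1+\Big(\frac{s(1+s)}2+C\gamma\Big)\chi.\qquad∎$$

### Proof of Lemma 7

Write $z(\lambda)=\sum_lz^{(l)}(\lambda)$ in (8), where $z^{(l)}$ is the part belonging to player $l$. Player 1 also handles $H$. All estimates below assume regular data. Messages have fixed lengths, and a player who cannot send the prescribed message sends zeros. This defines the protocol on all inputs.

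**Step 1: Bound the vector field near the trajectory.** Let $\Psi(\lambda)=\sum_i\beta\cosh(\theta_i(0)+a_i^T\lambda)$. Then $\Psi(0)\le Z^3+Z$ and
$$\frac d{dt}\Psi(\lambda(t))=\frac1m\sum_j(Y_j-z_j^2)z_j^2\le Z^2/4.$$
So $\Psi(\lambda(t))\le2Z^3$ for $t\le Z$.

For real $\theta$ and complex $|u|\le1$, we have $|\sinh(\theta+u)|\le e\cosh\theta$. Hence $\sum_l\|z^{(l)}\|_2\le6Z^4$ on the complex ball of radius $1/Z$ around $\lambda(t)$. By Cauchy's estimate, $z$ is $12Z^5$-Lipschitz on the ball of half that radius.

Put $Q=Z^{14}$. For large $n$, the map $G$ is $Q$-Lipschitz on $\{\|z\|_2\le7Z^4\}$. Also, $G\circ z$ is bounded by $Q$ and is $Q$-Lipschitz on the complex ball of radius $1/Q$ around $\lambda(t)$.

**Step 2: Run Picard iteration in public.** Let $h=1/(8Q^2)$ and $p=9Q^3$. The players compute public approximations $\hat\lambda_q$ of $\lambda(qh)$ for $q\le Z/h\le8Q^3$, starting from $\hat\lambda_0=0$.

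Given $\hat\lambda_q$, set $u_0\equiv\hat\lambda_q$ and $r_s=(2-s/p)h$. In round $s=0,\dots,p-1$, player $l$ publishes a polynomial $\zeta_l:\mathbb C\to\mathbb C^m$ with
$$\|\zeta_l(\tau)-z^{(l)}(u_s(\tau))\|_2\le2^{-p}/K\quad\text{for }|\tau|\le r_{s+1}.$$
All players then set $u_{s+1}(\tau)=\hat\lambda_q+\int_0^\tau G\big(\sum_l\zeta_l\big)$. After the last round, $\hat\lambda_{q+1}=\operatorname{Re}u_p(h)$.

By Step 1 and the Cauchy–Picard theorem, $u(\tau)=\lambda(qh+\tau)$ extends holomorphically to $|\tau|\le2h$, with $\|u(\tau)-u(0)\|_2\le1/(4Q)$. Put
$$e_q=\|\hat\lambda_q-\lambda(qh)\|_2,\qquad d_s=\sup_{|\tau|\le r_s}\|u_s(\tau)-u(\tau)\|_2.$$
Then $d_0\le e_q+1/(4Q)$. While $u_s$ stays within $1/Q$ of $\lambda(qh)$,
$$d_{s+1}\le e_q+2hQ(d_s+2^{-p})\le e_q+\tfrac12(d_s+2^{-p}).$$
Induction on $q$ and $s$ gives
$$d_s\le2e_q+2^{-p}+\frac{2^{-s}}{4Q},\qquad e_q\le(2^q-1)2^{1-p}\le2^{1-Q^3}.$$
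These bounds keep $u_s$ within $1/Q$ of $\lambda(qh)$, which closes the induction.

**Step 3: Count the bits.** The function $\sigma\mapsto z^{(l)}(u_s(r_s\sigma))$ is holomorphic and bounded by $Q$ on the unit disc, so its Taylor coefficients have norm at most $Q$. It must be approximated only for $|\sigma|\le1-1/(2p)$. Truncation at degree $d$ causes an error of at most $2pQe^{-d/(2p)}$.

So it suffices to keep $Cp^2$ coefficients and to round each real component to $Cp$ bits. A message has $Cmp^3$ bits. Over all steps, rounds and players, the total is at most $CQ^{17}$.

**Step 4: List the large coordinates.** For each $q$, the players list the indices $i\notin H$ with $\beta\cosh(\theta_i(0)+a_i^T\hat\lambda_q)>1/(eZ)$. For $t\in[qh,(q+1)h]$, we have $\|\hat\lambda_q-\lambda(t)\|_2\le1/Z$. So the list contains every $i\notin H$ with $|X_i(t)|>1/Z$. Since $\Psi(\hat\lambda_q)\le2eZ^3$, it has at most $2e^2Z^4$ entries. Each costs $\lceil\log_2n\rceil\le Z$ bits. ∎

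### Proof of Lemma 8

Since $\sinh'\ge1$, (8) gives
$$2Z\|\lambda\|_2\ge\lambda^TA\big(X(t)-X(0)\big)=\sum_i\big(\theta_i(t)-\theta_i(0)\big)\big(X_i(t)-X_i(0)\big)\ge\beta\|A^T\lambda\|_2^2\ge\frac{n\beta}4\|\lambda\|_2^2.$$
For $i\ne i_0$, we get $|\theta_i|\le Z\|\lambda\|_2\le8Z^2/(n\beta)\le1$. Hence $|X_i|\le2\beta|\theta_i|\le16Z^2/n$. ∎

### Proof of Lemma 9

Part (e) follows from Chebyshev's inequality and union bounds.

For (d), write $E_i$ as a cubic form plus a linear form. Each of the $O(n^4)$ tensor entries is a centered average of products of four standard Gaussians. Clip each factor at $3\sqrt{\log n}$. With high probability this changes no sample, and it changes the means by $O(n^{-2})$. By (F3) and a union bound, all entries are at most
$$C\sqrt{\log n/m}+C\log^3n/m\le C/k$$
in magnitude. This proves (d).

For (a)–(c), put $\ell=\log m=o(\log n)$ and $\tau=24\sqrt\ell$. Note that $\sqrt{\ell/m}=o(1/k)$, and that $k\le\sqrt m$ for large $n$. Let $z_j(w)=(Aw)_j$, and let $\tilde z_j(w)$ be its projection onto $[-\tau,\tau]$. Define
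$$r_j(w)=\big(z_j(w)^2-Y_j\big)z_j(w),\qquad\tilde r_j(w)=\big(\tilde z_j(w)^2-\tilde z_j(x^\star)^2\big)\tilde z_j(w).$$
Then $\nabla_iF(w)=\frac1m\sum_jA_{ji}r_j(w)$. For $w\in\mathcal W$, we have $\mathbb P[|z_j(w)|>\tau]\le2m^{-32}$. So clipping changes the expectations below by $O(m^{-16})$.

**Step 1: Define a good event for the columns in $S$.** With probability at least $1-C/m$, the following event $\mathcal E$ holds. All $|A_{ji}|$ with $i\in S$ and all $\sqrt{Y_j}$ are at most $\tau$, and for all $w\in\mathcal W$,
$$\sum_jz_j^2\mathbf 1_{|z_j|>\tau}\le36k,\qquad\frac1m\sum_jz_j^4\le C\|w\|_2^4,\qquad\frac1m\sum_j\tilde z_j^{16}\le C,\qquad\frac1m\sum_j\tilde r_j^2\le\mathbb Er_1^2+o(1).\tag{16}$$

For the first bound, (F1) and a union bound give $\|A_{J,S}\|_{2\to2}\le\sqrt k+4\sqrt{|J|\ell}$ for all row sets $J$. Take $J=\{j:|z_j|>\tau\}$. Then $\sqrt{|J|}\le\|z_J\|_2/\tau$, so $\|z_J\|_2\le3\sqrt k+\|z_J\|_2/2$.

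The second bound follows from (F1). For the last two, apply Hoeffding's inequality on a $1/m$-net of $\mathcal W$ with at most $(9m)^k$ points. The deviations are $O(\tau^{16}\sqrt{k\ell/m})=o(1)$, and the averages are $C\tau^{16}\sqrt k$-Lipschitz in $w$.

Finally, $\mathbb Er_1(w)^2$ is a fixed polynomial in $\|w\|_2^2$ and $\rho(w)$. At $\kappa=\rho=0$, it equals $\frac{15}{27}-\frac23+1$. Hence
$$\mathbb Er_1(w)^2=\tfrac89+o(1)\quad\text{uniformly on }\mathcal W_0.\tag{17}$$

**Step 2: Remove the clipped part.** On $\mathcal E$, we have $|r_j-\tilde r_j|\le2|z_j|^3\mathbf 1_{|z_j|>\tau}$ and $|z_j|\le\tau\|w\|_1$. Together with (e) and (16), this gives, for all $i$,
$$\Big|\frac1m\sum_jA_{ji}(r_j-\tilde r_j)\Big|\le\frac{Ck\tau\sqrt{\log n}}m\|w\|_1=o(1)\frac{\|w\|_1}k.$$

**Step 3: Bound a Gaussian supremum.** For integers $1\le R\le4\sqrt k$, let $\mathcal W^R=\{w\in\mathcal W:\|w\|_1\le R\}$. Take the weights $\phi_j=1$, or $\phi_j=\tilde z_j(e_i)$ for some $i\in S$. We have
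$$|\tilde r_j(w)-\tilde r_j(w')|\le|z_j(w-w')|\big(2\tilde z_j(w)^2+2\tilde z_j(w')^2+\tilde z_j(x^\star)^2\big).$$
On $\mathcal E$, Hölder's inequality with $\frac12=\frac14+\frac18+\frac18$ and (16) yield
$$\frac1m\sum_j\phi_j^2\big(\tilde r_j(w)-\tilde r_j(w')\big)^2\le C\|w-w'\|_2^2.$$
Compare by (F2) with a linear Gaussian process on the $\ell_1$ ball of radius $R$ in $\mathbb R^S$. Since $\tilde r_j$ is odd in $w$, we obtain, for independent standard Gaussians $g_j$,
$$\mathbb E_g\sup_{w\in\mathcal W^R}\Big|\frac1{\sqrt m}\sum_jg_j\phi_j\tilde r_j(w)\Big|\le C_2R\sqrt\ell\quad\text{on }\mathcal E.\tag{18}$$

**Step 4: Prove (a).** For $i\in S$, the variables $\tilde z_j(e_i)\tilde r_j(w)$ are bounded by $C\tau^4$ and have variance at most $C$. Consider the supremum over $\mathcal W^R$ of the absolute value of their centered average. By symmetrization and (18), its mean is at most $CR\sqrt{\ell/m}+C\tau^4\mathbb P[\mathcal E^c]$.

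By (F3), the supremum is at most $CR\sqrt{\ell/m}=o(R/k)$, except with probability $m^{-2}$. Take a union bound over $i$ and $R$, choose $R=\lceil\|w\|_1\rceil$, and use Step 2.

**Step 5: Prove (b) and (c).** Condition on the columns in $S$, and assume $\mathcal E$. For $i\notin S$, the process $\Xi_i(w)=m^{-1/2}\sum_jA_{ji}\tilde r_j(w)$ is Gaussian. By (16) and (17), its variance is at most $C$ on $\mathcal W$ and at most $\sigma_n^2=8/9+o(1)$ on $\mathcal W_0$.

Part (b) follows from (18), (F2) with $t=2\sqrt{\log n}$, a union bound over $i$ and $R$, and Step 2. For (c), define
$$\Gamma_i=\sigma_n^{-1}\max_R\Big(\sup_{w\in\mathcal W_0\cap\mathcal W^R}|\Xi_i(w)|-C_2R\sqrt\ell\Big)_+.$$
The gradient bound holds by this definition and Step 2. By (F2), $\mathbb P[\Gamma_i>t]\le4\sqrt k\,e^{-t^2/2}$. Integrating gives $\mathbb E\exp(q\sqrt{2\log n}\,\Gamma_i)\le n^{q^2+o(1)}$. Markov's inequality completes the proof. ∎

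### Proof of Lemma 10

We have $R_i=\frac1m\sum_j\phi_j(A_{ji}^2-1)$, with $\phi_j=Y_j$ or $\phi_j=Y_j-\bar Y$.

For $i\in S$, the variables $Y_j(A_{ji}^2-1)$ and $A_{ji}^2-1$ have means $2(x_i^\star)^2$ and $0$. Clip at $\tau$ as above, and apply (F3) with a union bound over $S$. All their averages are within $C\sqrt{\ell/m}=o(1/k)$ of these means. This proves the first claim.

For $i\notin S$, condition on $Y$. With high probability, $\|\phi\|_2^2/m=v+o(1)$ and $\|\phi\|_\infty\le C\ell=o(k)$. For $t=O(1/k)$,
$$\log\mathbb E\,e^{tmR_i}=\sum_j\Big(-\tfrac12\log(1-2t\phi_j)-t\phi_j\Big)=(v+o(1))mt^2.$$
By (F5), $\mathbb P[R_i\ge2u\sqrt{v\log n/m}]=n^{-u^2+o(1)}$ for each fixed $u>0$. These $n-k$ scores are conditionally independent. Taking $u$ on either side of $1$ proves the second claim. ∎

## F Technical lemmas

**(F1) Gaussian matrices** [Ver12; CLM16, Lemma A.5]. Let $M$ be a $p\times q$ standard Gaussian matrix. Each of the following holds with probability at least $1-2e^{-t^2/2}$:
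$$\|M\|_{2\to2}\le\sqrt p+\sqrt q+t,\qquad\min_{\|u\|_2=1}\|Mu\|_2\ge\sqrt p-\sqrt q-t,\qquad\|M\|_{2\to4}\le(3p)^{1/4}+\sqrt q+t.$$

**(F2) Gaussian processes** [BLM13]. Let $\Xi,\Xi'$ be centered continuous Gaussian processes on a compact set. If $\mathbb E(\Xi_w-\Xi_{w'})^2\le\mathbb E(\Xi'_w-\Xi'_{w'})^2$ for all $w,w'$, then $\mathbb E\sup\Xi\le\mathbb E\sup\Xi'$. If all variances of $\Xi$ are at most $\sigma^2$, then $\mathbb P[\sup|\Xi|>\mathbb E\sup|\Xi|+\sigma t]\le e^{-t^2/2}$.

**(F3) Empirical processes** [BLM13]. Let $\xi_1,\dots,\xi_m$ be i.i.d. continuous processes on a compact set, bounded by $M$ and with variances at most $\sigma^2$. Put $\Sigma=\sup|\frac1m\sum_j(\xi_j-\mathbb E\xi_j)|$. Then $\mathbb E\Sigma\le C\,\mathbb E\sup|\frac1m\sum_jg_j\xi_j|$ for independent standard Gaussians $g_j$. With probability at least $1-e^{-t}$,
$$\Sigma\le2\mathbb E\Sigma+C\sigma\sqrt{t/m}+CMt/m.$$
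For a one-point index set, the term $2\mathbb E\Sigma$ can be dropped (Bernstein's inequality).

**(F4) Hermite expansions** [Jan97]. Let $\mathsf h_p$ be the orthonormal Hermite polynomials. A standard Gaussian pair with correlation $r\in(-1,1)$ has density $\sum_pr^p\mathsf h_p(y)\mathsf h_p(\zeta)$ relative to an independent pair. A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_6\le5^{d/2}\|P\|_2$.

**(F5) Gärtner–Ellis theorem** [DZ98]. Suppose $s_n\to\infty$ and $s_n^{-2}\log\mathbb E\,e^{ts_n\xi_n}\to t^2/2$ for every real $t$. Then $\mathbb P[\xi_n\ge us_n]=\exp(-(u^2/2+o(1))s_n^2)$ for every $u>0$.
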